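\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\fz}{\mathsf{0}}
\newcommand{\Walk}{\mathcal{W}}
\newcommand{\Three}{\mathcal{T}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Rea}{Re}

\title{On Fair Random Walks and the Limits of Probabilistic Interpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider a single probabilistic rewrite rule that moves $d$ counters by a
random step in $\{-1,0,1\}^d$, with zero mean and nonsingular covariance, until
one counter is empty. For these rules, real interpretations that are concave in
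each argument are shown to be complete for strong almost sure termination
(SAST). We then prove two lower bounds. First, deciding SAST of such a rule is
\#P-hard under Turing reductions, when $d$ is part of the input and
probabilities are written in binary. Second, for one rule with three counters
and eight outcomes, no semialgebraic condition on the probabilities
characterizes SAST, even on rational probabilities. Hence every sound template
expressible in real arithmetic is incomplete for this rule. With two counters,
a single multilinear interpretation is enough.
\end{abstract}

\section{Introduction}
Randomized programs are usually expected to stop after a number of steps whose
mean is finite. The standard way to prove this is to exhibit a nonnegative
quantity that decreases on average. The standard way to find that quantity is
to fix its shape and leave the coefficients to a constraint solver.

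Avanzini, Dal Lago and Yamada~\cite{ADY} brought this approach to
\emph{probabilistic term rewriting}. They proved that monotone algebras
characterize \emph{strong almost sure termination} (SAST). They then identified
concavity as a convenient sufficient condition on interpretations, and automated
two special cases, multilinear polynomials and matrices. Since SAST is
undecidable, something must be lost on the way. But undecidability relies on
systems that simulate machines, and it says nothing about systems as plain as
the running example of~\cite{ADY}, the random walk
\[
  \fs(x)\to\{\,q:x,\ \ 1-q:\fs(\fs(x))\,\}.
\]
Could a richer supply of templates make the method complete at least for random
walks?

In this paper, we first single out the \emph{fair walk rules}. Such a rule adds
a random vector from $\{-1,0,1\}^d$, with zero mean and nonsingular covariance,
to $d$ counters, as long as all of them are positive. It has no control state,
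it cannot react to an empty counter except by stopping, and it always terminates
almost surely. From three counters on, multilinear and matrix interpretations
miss some of the fair walk rules that are SAST. We show that concavity is not
the cause: a fair walk rule is SAST exactly when it has an interpretation over
$\R_{\ge0}$ that is concave, in the ordinary sense, in each argument
(Theorem~\ref{t:concave}).

Our main results are two obstacles to automating this complete method.
\begin{itemize}
\item There is a fair walk rule with three counters and eight outcomes for which
  no semialgebraic condition on the probabilities agrees with SAST at all
  rational points (Theorem~\ref{t:semi}). Thus no sound template with finitely
  many real unknowns and side conditions in real arithmetic is complete, even
  for this one rule. Three is the least number of counters for which this
  happens.
\item Deciding SAST of a fair walk rule is \#P-hard under polynomial-time Turing
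  reductions, for unbounded $d$ and rational probabilities in binary
  (Theorem~\ref{t:hard}). Unless the polynomial hierarchy collapses, these rules
  have no sound and complete certificates of any kind that are of polynomial
  size and can be checked in polynomial time.
\end{itemize}
Both results come from one construction. Two uncorrelated counters lie exactly
on the border of SAST. We add counters that almost never run out first, and
compute how far they move the border (Lemma~\ref{l:corner}). The displacement is
the product of a quotient of Gamma functions, which is not algebraic, and a
Gaussian integral, which can count the linear extensions of a partial order.

\section{Related Work}
Ranking functions for probabilistic rewriting go back to Bournez and
Garnier~\cite{BG}. Work after~\cite{ADY} has addressed evaluation strategies and
modularity~\cite{KG}, and has used one-dimensional random walks to disprove
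termination~\cite{KNSG}. For imperative programs, polynomial templates are
treated in~\cite{CFG}.

Known undecidability results need more expressive models than ours. They concern
universal languages~\cite{KK}, or walks whose step distribution changes when a
counter is zero and which can therefore simulate counter machines~\cite{Gam}.
For probabilistic counter automata with control states, a qualitative
zero-reachability problem is hard for \textsc{Square-Root-Sum}~\cite{BKKNK}. The
closest work in verification is that of Giesl, Giesl and Hark~\cite{GGH}. They
study loops that add a random vector of fixed distribution while \emph{one}
linear inequality holds, and show that the sign of the drift decides whether the
expected runtime is finite. Fair walk rules are loops of this kind guarded by
$x_1>0\wedge\dots\wedge x_d>0$, so our lower bounds also limit extensions of
their criterion to conjunctive guards. We know of no earlier hardness result for
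finiteness of the expected runtime of these loops.

In probability theory, the two-counter case is classical~\cite{KHP}. Denisov and
Wachtel~\cite{DW15,DW19} express the tail of the exit time of a walk from a cone
through a Dirichlet eigenvalue, and we rely on their theorem. Building
supermartingales from a shifted harmonic function of the cone is a known
idea~\cite{Var,DW15}; what we add is concavity in each argument. With three
counters the eigenvalue is that of a spherical triangle~\cite{BPRT}. It has been
enclosed numerically~\cite{DS}, and in a two-parameter family of triangles its
level sets are known to be analytic curves~\cite{HJR}. Our first lower bound
shows that the particular threshold relevant to termination is not
semialgebraic. The effect of a small change near a corner on an eigenvalue is a
classical subject~\cite{MNP}, and our use of a spectral gap follows Temple and
Kato~\cite{Kato}. We give a direct proof because we need both the exact leading
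coefficient and an error bound that is explicit in the number of counters.

\section{Preliminaries}
Inequalities between vectors are componentwise, and $\one=(1,\dots,1)$.

\paragraph{Probabilistic Rewriting.}
A probabilistic rule $l\to\{q_1:r_1,\dots,q_n:r_n\}$ rewrites a term containing
an instance of $l$ by replacing that instance, with probability $q_i$, by the
corresponding instance of $r_i$. A strategy chooses the redex. A system is
\emph{almost surely terminating} (AST) if every term reaches a normal form with
probability one under every strategy. It is \emph{SAST} if for every term the
expected number of steps is bounded uniformly over all strategies~\cite{ADY}.

\paragraph{Interpretations.}
For $\epsilon>0$, write $x>_\epsilon y$ if $x\ge y+\epsilon$. A \emph{concave
interpretation} for a rule assigns to each $n$-ary symbol $g$ a function
$[g]:\R_{\ge0}^n\to\R_{\ge0}$ such that, for some $\epsilon>0$,
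\begin{itemize}
\item $[g]$ is concave and $>_\epsilon$-monotone in each argument separately;
\item $[l]>_\epsilon\sum_i q_i[r_i]$ under every assignment of the variables.
\end{itemize}
Such an interpretation proves SAST. Indeed, $x>_\epsilon\E Y$ implies
\[
 [g](\dots,x,\dots)>_\epsilon[g](\dots,\E Y,\dots)\ge\E\,[g](\dots,Y,\dots),
\]
so it is a collapsible probabilistic monotone algebra in the sense
of~\cite{ADY}.\footnote{The barycentric algebras of~\cite{ADY} state concavity
with the reflexive closure of the strict order. We use the usual $\ge$, which is
a weaker requirement when that order is $>_\epsilon$. As the display shows, the
soundness argument is unchanged.}
It is \emph{multilinear} if each $[g]$ is a multilinear polynomial with
nonnegative coefficients. A \emph{matrix interpretation} instead uses monotone
maps $[g](x_1,\dots,x_n)=c+\sum_iC_ix_i$ on $\R_{\ge0}^m$ with nonnegative
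entries. It compares first components by $>_\epsilon$ and the others by $\ge$.

\paragraph{Cones.}
Let $K\ne\R^k$ be a nonempty open convex cone in $\R^k$, $k\ge2$. Let
$\lambda_1<\lambda_2\le\cdots$ be the Dirichlet eigenvalues of the spherical
Laplacian on $K\cap S^{k-1}$, with eigenfunctions $m_j$, where $m_1>0$. Let
$p_j>0$ solve $p_j(p_j+k-2)=\lambda_j$. The \emph{exponent} of $K$ is
$p(K)=p_1$. The function $u_K(x)=|x|^{p_1}m_1(x/|x|)$ is positive and harmonic
in $K$. We use the following published results.

\begin{theorem}\label{t:cones}
Let $x\in K$.
\begin{enumerate}
\item {\upshape\cite{DeB,BS}} Standard Brownian motion started at $x$ stays in
  $K$ up to time $t$ with probability asymptotic to $c\,u_K(x)\,t^{-p(K)/2}$ as
  $t\to\infty$, where $c>0$ does not depend on $x$.
\item {\upshape\cite[Corollary~2, Lemma~15]{DW19}} Consider a walk with bounded
  i.i.d.\ steps of mean zero and identity covariance. For all large enough $r$,
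  the walk started at $rx$ stays in $K$ for $n$ steps with probability
  asymptotic to $c\,n^{-p(K)/2}$, where $c>0$ depends on $rx$.
\end{enumerate}
\end{theorem}

We also need a variational description of $p(K)$. Let $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ be the inner product and norm of $L^2$ for the standard Gaussian
measure on $\R^k$. Let $H(K)$ be the closure of $C_c^\infty(K)$ for the norm
$\|g\|+\|\nabla g\|$. The form $\ip{\nabla g}{\nabla g}$ on $H(K)$ belongs to the
operator $-\Delta+x\cdot\nabla$. Separation of variables gives a complete
orthogonal system of eigenfunctions, namely $|x|^{p_j}m_j(x/|x|)$ times a
Laguerre polynomial of degree $i\in\N$ in $|x|^2/2$, with eigenvalue $p_j+2i$.
We call these numbers the \emph{Gaussian eigenvalues} of $K$. The least one is
$p(K)$.

\paragraph{Semialgebraic Sets.}
A subset of $\R^n$ is \emph{semialgebraic} if it is defined by a Boolean
combination of polynomial inequalities with real coefficients. By the
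Tarski--Seidenberg theorem, every set that is first-order definable in the
ordered field of reals is semialgebraic. The boundary of a semialgebraic set
lies in the zero set of a nonzero polynomial.

\section{Fair Walk Rules}
We work over a $d$-ary symbol $\ff$, where $d\ge2$, a unary symbol $\fs$, and a
constant $\fz$.

\begin{definition}[Fair Walk Rule]
For a random vector $\xi$ with values in $\{-1,0,1\}^d$, the rule $\Walk_\xi$ is
\[
 \ff(\fs(x_1),\dots,\fs(x_d))\to
 \bigl\{\,\PP(\xi=v):\ff(\fs^{1+v_1}(x_1),\dots,\fs^{1+v_d}(x_d))\,\bigr\}_v\ ,
\]
where $v$ ranges over the support of $\xi$. The rule is \emph{fair} if $\E\xi=0$
and the covariance matrix $A=\E\,\xi\xi^{T}$ is nonsingular.
\end{definition}

We often specify $\xi$ by \emph{steps} $\pm v_1,\dots,\pm v_n$ with positive
\emph{weights} $w_1,\dots,w_n$. This means that $i$ is drawn with probability
proportional to $w_i$, and $v_i$ receives a uniformly random sign. Then $A$ is a
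positive multiple of $\sum_iw_iv_iv_i^T$, and the rule is fair if the $v_i$ span
$\R^d$.

For positive definite $A$, put $p(A)=p(A^{-1/2}\R_{>0}^d)$. By
Theorem~\ref{t:cones}(1), this number is determined by the time at which
Brownian motion with covariance $A$ leaves the orthant. Hence
$p(A)=p(\{z\mid Mz>0\})$ for every matrix $M$, square or not, with $MM^T=A$. In
particular, $p(A)$ is unchanged when coordinates are rescaled by positive
factors.

\begin{proposition}\label{p:exponent}
Every fair walk rule is AST. It is SAST iff $p(A)>2$.
\end{proposition}
\begin{proof}
For $x\in\N^d$, let $\tau_x$ be the first time at which the walk started at $x$,
with steps distributed as $\xi$, has a zero coordinate. The \emph{counters} of an
occurrence of $\ff$ in a term are the numbers of consecutive symbols $\fs$ at the
top of its arguments. A rewrite step adds $\xi$ to the counters of one
occurrence. It neither creates nor deletes occurrences, and leaves all other
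counters unchanged. Give each occurrence its own sequence of random steps. Then
the length of the reduction is, under every strategy, the sum of the times
$\tau_x$ of the occurrences.

Now $\tau_x$ is monotone in $x$. By Theorem~\ref{t:cones}(2), applied to the
steps $A^{-1/2}\xi$, we have $\PP(\tau_{r\one}>n)\sim c_rn^{-p(A)/2}$ with $c_r>0$
for all large $r\in\N$. This tends to zero, and it is summable iff $p(A)>2$.\qed
\end{proof}

\subsection{Polynomial and Matrix Interpretations}
We begin with the two automated methods of~\cite{ADY}.

\begin{proposition}\label{p:old}
A fair walk rule has no matrix interpretation, in any dimension. It has a
multilinear interpretation if some entry of $A$ is negative, and none if all
entries of $A$ are positive.
\end{proposition}
\begin{proof}
Under a matrix interpretation, the first component of the value of
$\ff(\fs^{n_1}(\fz),\dots,\fs^{n_d}(\fz))$ has the form $c+\sum_ig_i(n_i)$ with
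$g_i\ge0$. Since $\PP(\xi_i=1)=\PP(\xi_i=-1)=A_{ii}/2$, we would have
\[
 \sum_i\frac{A_{ii}}2\bigl(g_i(n_i+1)-2g_i(n_i)+g_i(n_i-1)\bigr)\le-\epsilon
 \qquad\text{for all }n_1,\dots,n_d\ge1.
\]
But the second differences of a nonnegative sequence have nonnegative supremum,
and the $n_i$ can be chosen independently. This is a contradiction.

If $A_{ij}<0$, take $[\fz]=0$, $[\fs](x)=x+1$ and $[\ff](x)=x_ix_j+\sum_kx_k$.
The expected decrease is $-A_{ij}$.

Finally, let all entries of $A$ be positive, and suppose that $[\fs](x)=ax+b$ and
$[\ff](x)=\sum_Sc_Sx^S$ form an interpretation, where $x^S=\prod_{i\in S}x_i$. By
monotonicity, $a>0$ and $[\ff]$ has degree $k\ge1$. Let $D(x)$ be the expected
value of the right-hand side minus the value of the left-hand side. If $a\ne1$,
the part of $D$ of degree $k$ is
\[
 \sum_{|S|=k}c_S\,a^k\bigl(\E\,a^{\sum_{i\in S}\xi_i}-1\bigr)x^S .
\]
Each bracket is positive by Jensen's inequality, because $\sum_{i\in S}\xi_i$ has
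mean zero and is not constant. If $a=1$, then $D=0$ when $b=0$ or $k=1$.
Otherwise the leading part of $D$ is
$b^2\sum_{|S|=k}c_S\sum_{i<j\text{ in }S}A_{ij}\,x^{S\setminus\{i,j\}}$. In every
case $D(r\one)\ge0$ for large $r$, contradicting $D\le-\epsilon$.\qed
\end{proof}

\begin{example}[Two Counters, cf.~\cite{KHP}]\label{e:two}
Let $d=2$, and let $\kappa$ be the correlation of $\xi_1$ and $\xi_2$. The cone
$A^{-1/2}\R^2_{>0}$ is a wedge of angle $\arccos(-\kappa)$, so
$p(A)=\pi/\arccos(-\kappa)$. Thus a fair rule is SAST iff $A_{12}<0$, and the one
interpretation with $[\ff](x_1,x_2)=x_1x_2+x_1+x_2$ handles all these rules.
\end{example}

\begin{example}[Three Counters]\label{e:three}
Take the steps $\pm(1,0,0)$, $\pm(0,1,0)$, $\pm(0,0,1)$ with equal weights. The
cone is the octant, with harmonic function $x_1x_2x_3$. So $p(A)=3$ and the rule
is SAST. It has no multilinear interpretation: the case $a\ne1$ is excluded as
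above, and $a=1$ gives $D=0$ because each step moves only one counter.
\end{example}

\subsection{Concave Interpretations}
The fair rules that multilinear interpretations miss have no negative
covariance. It turns out that this same property makes the harmonic function of
the cone concave in each counter.

\begin{lemma}\label{l:concave}
Let $A$ be positive definite with nonnegative entries, and let
$K=A^{-1/2}\R_{>0}^d$. Then $h(x)=u_K(A^{-1/2}x)$ is nondecreasing and concave in
each coordinate of $x\in\R_{>0}^d$.
\end{lemma}
\begin{proof}
Let $X$ be Brownian motion with covariance $A$ started at $0$, and let
\[
 q_t(x)=\PP(x+X_s>0\text{ for all }s\le t).
\]
Clearly $q_t$ is nondecreasing. By Theorem~\ref{t:cones}(1), the continuous
function $h$ is a pointwise limit of positive multiples of $q_t$. So it suffices
to show that $q_t$ is midpoint concave in each coordinate, say the first.
Rescaling time, assume $A_{11}=1$. Then $X=(B,\,bB+B')$, where $B$ is standard
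Brownian motion, $B'$ is independent of $B$, and $b=(A_{12},\dots,A_{1d})\ge0$.

For $a>0$, let $R^a$ solve $R^a_s=a+B_s+\int_0^sdu/R^a_u$. This is the
three-dimensional Bessel process. Its law up to time $t$ has density
$(a+B_t)/a$ with respect to that of $a+B$ killed at zero~\cite{RY}. Hence, for
$y\in\R_{>0}^{d-1}$,
\[
 \frac{q_t(a,y)}a=\E\Bigl[\frac1{R^a_t}\ ;\
    y+b\,(R^a_s-a)+B'_s>0\text{ for all }s\le t\Bigr].
\]
Solutions driven by the same $B$ do not cross, so $R^a_s$ is nondecreasing in
$a$. Consequently $1/R^a_t$ and $R^a_s-a=B_s+\int_0^sdu/R^a_u$ are both
nonincreasing in $a$. As $b\ge0$, so is $q_t(a,y)/a$. In particular,
\begin{equation}\label{eq:double}
 q_t(2a,y)\le2\,q_t(a,y)\qquad\text{for all }t\ge0,\ a>0,\ y>0 .
\end{equation}

Now let $x>0$ and $0<a<x_1$. Start three paths with the same increments $X$ at
$x-ae_1$, $x$ and $x+ae_1$. Let $I_-,I_0,I_+$ indicate that they stay in the
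orthant up to time $t$, and let $T$ be the exit time of the first path. If $T>t$,
all three indicators are $1$. If $T\le t$ and a coordinate other than the first
vanishes at $T$, all three are $0$. Otherwise the paths are at $(0,y)$, $(a,y)$
and $(2a,y)$ at time $T\le t$, for some $y>0$. By the strong Markov property
and~\eqref{eq:double}, the conditional expectation of $I_-+I_+-2I_0$ is then
$q_{t-T}(2a,y)-2q_{t-T}(a,y)\le0$. Thus
$q_t(x-ae_1)+q_t(x+ae_1)\le2q_t(x)$.\qed
\end{proof}

\begin{theorem}[Completeness]\label{t:concave}
A fair walk rule is SAST iff it has a concave interpretation.
\end{theorem}
\begin{proof}
Soundness was recalled above. Suppose the rule is SAST, so that $p=p(A)>2$. By
Proposition~\ref{p:old} we may assume that $A$ has no negative entry. Let $h_0=h$
be as in Lemma~\ref{l:concave}, and let $h_i(x)=x_i$ for $1\le i\le d$. Define
\[
 F=\prod_{i=0}^dh_i^{\theta_i},\qquad\text{where}\quad
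 \theta_0=\frac2p,\quad\theta_1=\dots=\theta_d=\frac{1-\theta_0}{2d}.
\]
Since $\theta=\sum_i\theta_i<1$, the map $y\mapsto\prod_iy_i^{\theta_i}$ is
concave and nondecreasing. So $F$ is concave and nondecreasing in each
coordinate. It is also homogeneous, of degree greater than $2$.

Below, $m=\min_ix_i$, and $c,C$ are positive constants depending only on the
rule. The operator $\Gen=\sum_{i,j}A_{ij}\partial_i\partial_j$ annihilates every
$h_i$. With $g_i=\nabla\log h_i$ and $|g|_A^2=g^TAg$, the Cauchy--Schwarz
inequality gives
\[
 \frac{\Gen F}F=\Bigl|\sum_i\theta_ig_i\Bigr|_A^2-\sum_i\theta_i|g_i|_A^2
 \le-(1-\theta)\sum_i\theta_i|g_i|_A^2\le-\frac c{m^2},
\]
where the last step uses $|g_i|_A^2=A_{ii}/x_i^2$ for $i\ge1$.

Each $h_i$ is a positive solution of $\Gen h_i=0$ in the ball of radius $m$
around $x$. By Harnack's inequality and the interior derivative estimates, its
derivatives of order $j\le3$ at $x$ are $O(h_i(x)/m^j)$; see
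also~\cite[Lemma~4]{DW19}. So the third derivatives of $F$ at $x$ are
$O(F(x)/m^3)$. If $m\ge2$, the same bound holds throughout $x+[-1,1]^d$, since
every $y$ in this box satisfies $x/2\le y\le2x$. As $\E\xi=0$, Taylor's formula
yields a constant $R\ge2$ such that, whenever $m\ge R$,
\[
 \E F(x+\xi)-F(x)\le F(x)\Bigl(-\frac c{2m^2}+\frac C{m^3}\Bigr)
 \le-\frac{c\,F(x)}{4m^2}\le-\frac c4F(\one).
\]
Here the last step uses $F(x)\ge F(m\one)\ge m^2F(\one)$. Now take
\[
 [\fz]=0,\qquad[\fs](x)=x+1,\qquad[\ff](x)=F(x+R\one)+\sum_ix_i,
\]
and $\epsilon=cF(\one)/4$. The linear summand makes $[\ff]$ monotone for
$>_\epsilon$ and does not change the expected decrease.\qed
\end{proof}

\begin{example}[Example~\ref{e:three} Continued]
Here $\theta_0=\frac23$ and $\theta_i=\frac1{18}$. So, for large $R$, the rule is
proved SAST by
\[
 [\ff](x_1,x_2,x_3)=\bigl((x_1+R)(x_2+R)(x_3+R)\bigr)^{13/18}+x_1+x_2+x_3 .
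\]
\end{example}

\section{Lower Bounds}
The last example suggests adding roots, or other semialgebraic functions, to the
templates. We now show how far such extensions can go. By
Proposition~\ref{p:exponent}, this requires understanding the border $p(A)=2$.

\subsection{Cutting a Corner}
Let $X,Y$ be jointly Gaussian, each standard, with correlation $\kappa$. Let $z$
be an independent standard Gaussian vector in $\R^n$. For $\lambda,\mu>0$ and
linearly independent $a_1,\dots,a_N\in\R^n$, where $N\ge1$, consider the vector
\begin{equation}\label{eq:vector}
 \bigl(X,\ Y,\ \lambda X+\mu Y-a_1\cdot z,\ \dots,\ \lambda X+\mu Y-a_N\cdot z\bigr).
\end{equation}
It is positive iff $X>0$, $Y>0$ and $\lambda X+\mu Y>t(z)$, where
\[
 t(z)=\max(0,\,a_1\cdot z,\,\dots,\,a_N\cdot z).
\]
When the $a_i$ are short, the last $N$ coordinates thus cut a small triangle off
the quadrant of the first two. This raises the exponent, while a positive
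$\kappa$ lowers it. The balance between the two effects is governed by the
function
\[
 G(\beta)=\frac{\beta\,(\frac12-\beta)}{12\pi}
          \left(\frac{\Gamma(\beta)}{\Gamma(\beta+\frac12)}\right)^4 ,
\]
which is analytic for $\Rea\beta>0$ and positive on $(0,\frac12)$.

\begin{lemma}[Corner Lemma]\label{l:corner}
There are absolute constants $c_0,C_0>0$ with the following property. Suppose
that $\lambda,\mu\in[\frac14,4]$, and that $\sigma$ satisfies $|a_i|\le\sigma$ for
all $i$, $N\sigma\le c_0$, and $0\le\kappa\le\sigma^3$. Let $A$ be the covariance
matrix of~\eqref{eq:vector}, and let $\beta\in(0,\frac12)$ satisfy
$\tan\pi\beta=\lambda/\mu$. Then
\[
 \Bigl|\ \frac\pi4\bigl(p(A)-2\bigr)
   -\Bigl(\frac{G(\beta)}{\mu^4}\,\E\,t(z)^4-\kappa\Bigr)\Bigr|\le C_0N\sigma^5 .
\]
\end{lemma}
\begin{proof}
We take $c_0\le\frac12$, so $(\kappa,\lambda,\mu)$ lies in the compact set
$[0,\frac12]\times[\frac14,4]^2$. All constants in $O(\cdot)$ are uniform on this
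set and independent of $n$, $N$ and the $a_i$.

Put $\alpha=\arccos(-\kappa)$ and $\nu=\pi/\alpha\in[\frac32,2]$. Then
\begin{equation}\label{eq:nu}
 \nu=2-\frac4\pi\kappa+O(\kappa^2),\qquad\text{and so}\qquad
 \sigma^{2\nu}=O(\sigma^4).
\end{equation}
Write $Y=\Img\zeta$ and $X=\sin\alpha\,\Rea\zeta-\cos\alpha\,\Img\zeta$, where
$\zeta=re^{i\theta}$ is a standard Gaussian point of $\R^2=\mathbb C$. The
quadrant $X,Y>0$ becomes the wedge $W=\{0<\theta<\alpha\}$, and $p(A)=p(K)$ for
\[
 K=\{(\zeta,z)\in W\times\R^n\mid\lambda X+\mu Y>t(z)\}.
\]
We construct an approximate first eigenfunction of $K$ from the harmonic
functions of its planar sections. Abbreviating $t(z)$ to $t$, we shall often use
\begin{equation}\label{eq:moments}
 \E\,t^k\le\sum_i\E\,|a_i\cdot z|^k=O(N\sigma^k)\qquad\text{for }1\le k\le6 .
\end{equation}

\paragraph{Step 1: The planar section.}
Let $D=\{\zeta\in W\mid\lambda X+\mu Y>1\}$. The triangle cut off from $W$ has
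angle $\alpha$ at $0$. Let $\pi\beta_1$ be its angle on the ray $\theta=\alpha$,
and $\pi\beta_2$ its angle on the ray $\theta=0$, so that
$\beta_1+\beta_2=1-1/\nu$. Let $L$ be the length of the side opposite to $0$. By
the Schwarz--Christoffel formula, there is a conformal map $\psi$ from the upper
half-plane onto $D$ that fixes $\infty$ and satisfies
\[
 \psi'(\omega)=\tfrac1\nu(\omega-\omega_1)^{-\beta_1}(\omega-\omega_2)^{-\beta_2},
 \qquad\omega_1<\omega_2,\qquad\beta_1\omega_1+\beta_2\omega_2=0 .
\]
The factor $1/\nu$ and the last equation are arranged by a real affine change of
$\omega$. Integrating $|\psi'|$ from $\omega_1$ to $\omega_2$ gives
$\nu L=(\omega_2-\omega_1)^{1/\nu}\,\mathrm B$, where $\mathrm B$ is the value of
Euler's Beta function at $(1-\beta_1,1-\beta_2)$. Therefore
\begin{equation}\label{eq:S}
 S:=\beta_1\omega_1^2+\beta_2\omega_2^2
   =\frac{\beta_1\beta_2}{\beta_1+\beta_2}\Bigl(\frac{\nu L}{\mathrm B}\Bigr)^{2\nu}.
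\end{equation}
For large $|\omega|$ we have
$\psi'(\omega)=\frac1\nu\omega^{1/\nu-1}(1+\frac S2\omega^{-2}+\cdots)$, where the
series in $1/\omega$ converges and has real coefficients. Hence
\[
 \psi(\omega)=\omega^{1/\nu}\Bigl(1-\frac S{4\nu-2}\,\omega^{-2}+\cdots\Bigr).
\]
There is no constant of integration: considering large positive and large
negative $\omega$ shows that it lies on both lines $\R$ and $e^{i\alpha}\R$.
Raising to the power $\nu$ and inverting, we find that $\varphi=\psi^{-1}$ has,
for large $r$, a convergent expansion in powers of $\zeta^{-\nu}$,
\[
 \varphi(\zeta)=\zeta^\nu+c\,\zeta^{-\nu}+O(r^{-2\nu}),
 \qquad\text{where }c=\frac{\nu S}{4\nu-2}.
\]
Put $V=\Img\varphi$ and $U=\Img(\nu\varphi-\zeta\varphi')$ on $D$, and $V=U=0$ on
$W\setminus D$. The function $V$ is harmonic in $D$ and vanishes on $\partial D$.
For large $r$,
\[
 V=r^\nu\sin\nu\theta+O(r^{-\nu}),\qquad
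 U=-2\nu c\,r^{-\nu}\sin\nu\theta+O(r^{-2\nu}).
\]
On bounded subsets of $D$, both $\varphi$ and
$\varphi'=\nu(\varphi-\omega_1)^{\beta_1}(\varphi-\omega_2)^{\beta_2}$ are bounded.
So, on all of $W$,
\begin{equation}\label{eq:planar}
 |V-r^\nu\sin\nu\theta|+|U|+|UV+2\nu c\sin^2\nu\theta|=O\bigl((1+r)^{-\nu}\bigr).
\end{equation}

\paragraph{Step 2: The test function.}
The section of $K$ at $z$ is $tD$ if $t>0$, and $W$ if $t=0$. On $W\times\R^n$
define
\[
 v(\zeta,z)=t^\nu V(\zeta/t),\qquad y(\zeta,z)=t^\nu U(\zeta/t)
 \qquad\text{if }t>0,
\]
and $v=r^\nu\sin\nu\theta$, $y=0$ if $t=0$. Set both to zero elsewhere. Regarded
as a function of $(\zeta,t)$, $v$ is homogeneous of degree $\nu$, and
$\partial_tv=t^{\nu-1}U(\zeta/t)$. Since $|\nabla t|\le\sigma$, we have almost
everywhere
\[
 \zeta\cdot\nabla_\zeta v=\nu v-y,\qquad
 |\nabla_zv|\le\sigma\,t^{\nu-1}|U(\zeta/t)|,\qquad
 |\nabla_\zeta v|=O\bigl((r+t)^{\nu-1}\bigr),
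\]
where the middle bound is read as $0$ if $t=0$. By~\eqref{eq:planar}, $v$ is
continuous also at $t=0$. It is thus locally Lipschitz, it and its gradient grow
polynomially, and it vanishes outside $K$. Hence $v\in H(K)$.

Define the residual $\rho(g)=\ip{\nabla v}{\nabla g}-\nu\ip vg$ for $g\in H(K)$.
On each section of $K$, $v$ is harmonic in $\zeta$. For $g\in C_c^\infty(K)$,
Gaussian integration by parts in $\zeta$ therefore gives
$\ip{\nabla_\zeta v}{\nabla_\zeta g}=\ip{\zeta\cdot\nabla_\zeta v}g$. By density,
\begin{equation}\label{eq:residual}
 \rho(g)=\ip{\nabla_zv}{\nabla_zg}-\ip yg\qquad\text{for all }g\in H(K).
\end{equation}
Since $2\nu\ge3$, \eqref{eq:planar} shows that the Lebesgue integral of
$U(\zeta/t)^2$ over $W$ is $O(t^2)$. With~\eqref{eq:nu} and~\eqref{eq:moments},
\begin{equation}\label{eq:small}
 \|\nabla_zv\|^2+\|y\|^2
 =O\bigl(\sigma^2\,\E\,t^{2\nu}+\E\,t^{2\nu+2}\bigr)=O(N\sigma^6).
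\end{equation}
Let $J=\alpha/(4\pi)$ be the Gaussian integral of $\sin^2\nu\theta$ over $W$.
By~\eqref{eq:planar}, we have
$yv=t^{2\nu}\bigl(-2\nu c\sin^2\nu\theta+O(t/r)\bigr)$ on $W\times\R^n$. As $1/r$
is integrable for the planar Gaussian measure, \eqref{eq:residual}
and~\eqref{eq:small} give
\begin{equation}\label{eq:rhov}
 \rho(v)=2\nu cJ\,\E\,t^{2\nu}+O(N\sigma^5).
\end{equation}
Moreover $v-r^\nu\sin\nu\theta=O(t^\nu)$ on $W\times\R^n$, and
$\E\,t^{2\nu}=O(N\sigma^4)=O(\sigma^2)$. As $\E\,r^{2\nu}=2^\nu\Gamma(\nu+1)$, we
get
\begin{equation}\label{eq:normv}
 \|v\|^2=2^\nu\Gamma(\nu+1)\,J+O(\sigma).
\end{equation}

\paragraph{Step 3: The spectral gap.}
The Gaussian eigenvalues of $W$ are $j\nu+2i$ with $j\ge1$, $i\ge0$. Those of
$W\times\R^n$ are obtained by adding the degree of a Hermite polynomial in $z$.
The least is $\nu$, it is simple, and the next is $\nu+1$. Since
$K\subseteq W\times\R^n$, the min-max principle shows that the second Gaussian
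eigenvalue of $K$ is at least $\nu+1$.

Write $v=v_1+v_2$, where $v_1$ is a multiple of $u_K$ and $v_2$ is orthogonal to
$u_K$. Then $\ip{\nabla v_1}{\nabla v_2}=0$ and
$\|\nabla v_2\|^2\ge(\nu+1)\|v_2\|^2$. Consequently
\begin{align*}
 \rho(v_1)&=(p(K)-\nu)\,\|v_1\|^2,\\
 \rho(v_2)&=\|\nabla v_2\|^2-\nu\|v_2\|^2
   \ge\max\bigl(\|v_2\|^2,\ \tfrac13\|\nabla v_2\|^2\bigr).
\end{align*}
Together with~\eqref{eq:residual} and~\eqref{eq:small}, the second line gives
$\rho(v_2)=O\bigl(\sqrt{N\sigma^6\rho(v_2)}\bigr)$. Hence
$\|v_2\|^2\le\rho(v_2)=O(N\sigma^6)$. For small enough $c_0$, \eqref{eq:rhov}
and~\eqref{eq:normv} now yield
\begin{equation}\label{eq:shift}
 p(K)-\nu=\frac{\rho(v)-\rho(v_2)}{\|v\|^2-\|v_2\|^2}
 =\frac{2\nu c}{2^\nu\Gamma(\nu+1)}\,\E\,t^{2\nu}+O(N\sigma^5).
\end{equation}

\paragraph{Step 4: The coefficient.}
The factor in front of $\E\,t^{2\nu}$ is a smooth function of
$(\kappa,\lambda,\mu)$, and $|t^{2\nu}-t^4|=O(\kappa(t^2+t^5))$. Since
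$\kappa\le\sigma^3$, we may therefore evaluate the right-hand side
of~\eqref{eq:shift} at $\kappa=0$, within the same error. There we have $\nu=2$,
$\beta_2=\beta$, $\beta_1=\frac12-\beta$, and, by the reflection formula,
\[
 L=\frac1{\mu\sin\pi\beta},\qquad
 \mathrm B=\frac{\Gamma(\beta+\frac12)\Gamma(1-\beta)}{\Gamma(\frac32)}
          =\frac{2\sqrt\pi\,\Gamma(\beta+\frac12)}{\Gamma(\beta)\sin\pi\beta}.
\]
By~\eqref{eq:S}, the factor equals
\[
 \frac c2=\frac S6=\frac{16}3\,\beta_1\beta_2\Bigl(\frac L{\mathrm B}\Bigr)^4
 =\frac4\pi\cdot\frac{G(\beta)}{\mu^4}.
\]
Substituting~\eqref{eq:nu} on the left of~\eqref{eq:shift} completes the
proof.\qed
\end{proof}

\subsection{Incompleteness of Templates}
For $w\in\R_{>0}^4$, let $\Three_w$ be the fair walk rule with steps
\[
 \pm(1,0,1),\qquad\pm(0,1,1),\qquad\pm(1,1,1),\qquad\pm(0,0,1)
\]
and weights $w_1,\dots,w_4$. The terms in this rule are fixed; only the
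probabilities of its eight outcomes depend on $w$. We look at the weights
\[
 w(a,k,\delta)=\bigl(a^2-ak\delta^4,\ \ 1-ak\delta^4,\ \ ak\delta^4,\ \ \delta^2\bigr),
\]
and put $k^*(a)=\frac32\,G(\frac1\pi\arctan a)$.

\begin{lemma}\label{l:threshold}
Fix $a\in(\frac12,2)$ and $k>0$. For all sufficiently small $\delta>0$, the rule
$\Three_{w(a,k,\delta)}$ is SAST if $k<k^*(a)$, and is not SAST if $k>k^*(a)$.
\end{lemma}
\begin{proof}
Let $\kappa=k\delta^4$. After dividing the first coordinate by $a$, the
covariance matrix is a positive multiple of
\[
 \begin{pmatrix}1&\kappa&a\\ \kappa&1&1\\ a&\ 1\ &a^2+1-a\kappa+\delta^2\end{pmatrix}.
\]
This is the covariance matrix of~\eqref{eq:vector} for $N=n=1$ and $a_1=\sigma$,
where
\[
 \lambda=\frac{a-\kappa}{1-\kappa^2},\qquad\mu=\frac{1-a\kappa}{1-\kappa^2},\qquad
 \sigma^2=a^2+1-a\kappa+\delta^2-(a\lambda+\mu)=\delta^2+O(\kappa).
\]
As $\delta\to0$ we have $\lambda\to a$, $\mu\to1$ and $\sigma/\delta\to1$, so
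Lemma~\ref{l:corner} eventually applies. Since $\E\,t^4=\frac32\sigma^4$, it
gives $\frac\pi4(p(A)-2)/\delta^4\to k^*(a)-k$. Now use
Proposition~\ref{p:exponent}.\qed
\end{proof}

\begin{lemma}\label{l:gamma}
No nonzero real polynomial $Q$ satisfies $Q(a,k^*(a))=0$ for all
$a\in(\frac12,2)$.
\end{lemma}
\begin{proof}
Let $Q$ satisfy the identity. By analytic continuation,
$Q(\tan\pi\beta,\frac32G(\beta))=0$ for all $\beta$ with $\Rea\beta>0$ other than
the poles of $\tan\pi\beta$. For real $\beta>\frac12$ we have $G(\beta)\ne0$ and
\[
 \frac{G(\beta+1)}{G(\beta)}
 =\frac{(\beta+1)\beta^3}{(\beta-\frac12)(\beta+\frac12)^3}
 =\frac{\beta^4+\beta^3}{\beta^4+\beta^3-\frac14\beta-\frac1{16}}>1 .
\]
So for each $\beta\in(0,\frac12)$, the numbers $\frac32G(\beta+j)$ with
$j=1,2,\dots$ are distinct. They are all roots of $Q(\tan\pi\beta,\cdot)$. Thus
$Q(a,\cdot)$ is the zero polynomial for every $a>0$, and $Q=0$.\qed
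\end{proof}

\begin{theorem}\label{t:semi}
There is no semialgebraic set $Z\subseteq\R^4$ such that, for all
$w\in\Q_{>0}^4$, we have $w\in Z$ iff $\Three_w$ is SAST.
\end{theorem}
\begin{proof}
Suppose that $Z$ is such a set. Then
\[
 Z'=\{(a,k)\mid\exists\delta_0>0\ \ \forall\delta\in(0,\delta_0):\
      w(a,k,\delta)\in Z\}
\]
is semialgebraic. For fixed $a$ and $k$, the set of $\delta$ with
$w(a,k,\delta)\in Z$ is a finite union of points and intervals. So whether
$(a,k)\in Z'$ is determined by small rational $\delta$. By
Lemma~\ref{l:threshold}, a rational point $(a,k)$ with $a\in(\frac12,2)$ lies in
$Z'$ if $0<k<k^*(a)$, and outside $Z'$ if $k>k^*(a)$. As $k^*$ is continuous and
positive, its graph over $(\frac12,2)$ lies in the boundary of $Z'$. This
contradicts Lemma~\ref{l:gamma}.\qed
\end{proof}

Call a first-order formula $\Theta(w,c)$ over the ordered field of reals a
\emph{template}, where $c$ is a finite tuple of real unknowns. The template is
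\emph{sound} if, for $w\in\Q_{>0}^4$, satisfiability of $\Theta(w,\cdot)$ implies
that $\Three_w$ is SAST.

\begin{corollary}\label{c:template}
For every sound template $\Theta$ there is $w\in\Q_{>0}^4$ such that $\Three_w$
is SAST and has a concave interpretation, but $\Theta(w,\cdot)$ is unsatisfiable.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:semi} to $\{w\mid\exists c\ \Theta(w,c)\}$, and then use
Theorem~\ref{t:concave}.\qed
\end{proof}

The corollary covers every fixed expression for an interpretation or a ranking
function that is built from unknown real coefficients, field operations, roots,
minima, maxima and polynomial case distinctions, provided that its proof
obligations are stated over the reals. It also covers any finite portfolio of
such expressions. By Example~\ref{e:two}, no fair walk rule with two counters
could take the place of $\Three_w$.

\subsection{Computational Hardness}
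We now keep $\lambda$ and $\mu$ fixed and exploit the other factor in
Lemma~\ref{l:corner}. Let \textsc{Fair-SAST} be the problem of deciding whether a
fair walk rule is SAST. The rule is given by the list of its outcomes, with
rational probabilities in binary. Put $\Psi=16\,G(\frac14)>0$.

\begin{lemma}\label{l:oracle}
There is a polynomial-time algorithm with an oracle for \textsc{Fair-SAST} that
does the following. Its input is a matrix $M\in\{-1,0,1\}^{N\times n}$ of rank
$N$, rationals $\gamma_1,\dots,\gamma_n\in(0,1]$ in binary, and $\ell\in\N$ in
unary. Its output is a rational within $2^{-\ell}$ of $\Psi H$, where
\[
 H=\E\max(0,\,b_1\cdot z,\,\dots,\,b_N\cdot z)^4,\qquad
 b_i=(\gamma_1M_{i1},\dots,\gamma_nM_{in}).
\]
\end{lemma}
\begin{proof}
Let $M_j$ be the $j$-th column of $M$. For rational $\delta>0$ and $k\ge0$ with
$\kappa=k\delta^4<1$, consider the rule on $N+2$ counters with the following
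steps and weights:
\[
 \pm(1,1,\one):\ \frac{1+\kappa}2,\qquad
 \pm(1,-1,\mathbf0):\ \frac{1-\kappa}2,\qquad
 \pm(0,0,M_j):\ \delta^2\gamma_j^2\quad(1\le j\le n).
\]
It is fair because $M$ has rank $N$. Up to a positive factor, its covariance
matrix is that of~\eqref{eq:vector} with $\lambda=\mu=\frac12$ and
$a_i=\delta b_i$.

We have $|b_i|\le n$, and hence $H\le3Nn^4$. Fix an integer $C_1\ge3\Psi$, so that
$\Psi H$ lies in the interval $I=[0,C_1Nn^4]$. Choose
$\delta=2^{-\ell}/(C_2Nn^5)$ and $\sigma=n\delta$, where $C_2$ is a sufficiently
large absolute integer constant. For every $k\in I$, the hypotheses of
Lemma~\ref{l:corner} then hold, and
\[
 \Bigl|\frac\pi{4\delta^4}\bigl(p(A)-2\bigr)-(\Psi H-k)\Bigr|
 \le C_0Nn^5\delta\le2^{-\ell-1}.
\]
By Proposition~\ref{p:exponent}, a positive answer of the oracle implies
$\Psi H\ge k-2^{-\ell-1}$, and a negative answer implies
$\Psi H\le k+2^{-\ell-1}$. Bisecting $I$ until its length is at most
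$2^{-\ell-1}$ gives the approximation. The number and the size of the queries are
polynomial.\qed
\end{proof}

\begin{theorem}\label{t:hard}
\textsc{Fair-SAST} is \#P-hard under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
Brightwell and Winkler~\cite{BW} proved that counting the linear extensions of a
finite partial order is \#P-complete. Let $\prec$ be a strict partial order on
$\{1,\dots,m\}$ with $e$ linear extensions and $P$ related pairs. We may assume
$P\ge1$. Take independent standard Gaussians $z_0,\dots,z_m$, and put
$g=\max_{i\prec j}(z_i-z_j)$. All orderings of $z_1,\dots,z_m$ are equally likely,
so $\PP(g\le0)=e/m!$.

For $0\le\eta\le1$, let $H(\eta)=\E\max(0,g,\eta z_0)^4$. Since
$\E\max(0,z_0)^4=\frac32$,
\[
 H(\eta)-H(0)=\frac32\,\eta^4\,\frac e{m!}
   +\E\bigl[(\eta z_0)^4-g^4\ ;\ 0<g<\eta z_0\bigr].
\]
Each $z_i-z_j$ has density at most $1$, so $\PP(0<g<s)\le Ps$ for $s>0$. The last
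expectation therefore lies between $0$ and $P\eta^5\,\E|z_0|^5$. Thus, for
$\eta>0$,
\begin{equation}\label{eq:count}
 \frac{H(\eta)-H(0)}{\frac32\,\eta^4}=\frac e{m!}+O(P\eta).
\end{equation}

To meet the rank condition of Lemma~\ref{l:oracle}, replace each form $z_i-z_j$
by $z_i-z_j+\eta^5z_{ij}$, with a fresh Gaussian $z_{ij}$. The maxima in the
definitions of $H(\eta)$ and $H(0)$ have $L^4$ norm $O(P^{1/4})$. They change by
at most $\eta^5\max|z_{ij}|$, which has $L^4$ norm $O(P^{1/4}\eta^5)$. So $H(\eta)$
and $H(0)$ change by $O(P\eta^5)$.

For rational $\eta$, apply Lemma~\ref{l:oracle} three times, with the least $\ell$
such that $2^{-\ell}\le\eta^5$: to the modified forms together with $\eta z_0$, to
the modified forms alone, and to the single form $z_0$. The scale factors
$\gamma_j$ are $1$, $\eta$ and $\eta^5$. We obtain rationals
\[
 Q_1=\Psi H(\eta)+O(P\eta^5),\quad Q_2=\Psi H(0)+O(P\eta^5),\quad
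 Q_3=\tfrac32\Psi+O(\eta^5).
\]
By~\eqref{eq:count}, for $\eta$ below an absolute constant,
\[
 \frac{Q_1-Q_2}{\eta^4\,Q_3}=\frac e{m!}+O(P\eta).
\]
Take $\eta=1/(C\,P\,m!)$, with $C$ a sufficiently large absolute integer
constant. This number has polynomially many bits, and it makes the error smaller
than $1/(2\,m!)$. Multiplying by $m!$ and rounding yields $e$.\qed
\end{proof}

\begin{corollary}
Deciding whether a fair walk rule has a concave interpretation is \#P-hard under
polynomial-time Turing reductions. Unless the polynomial hierarchy collapses,
\textsc{Fair-SAST} lies in none of its levels. In particular, it then has no
sound and complete system of polynomial-size certificates that can be checked in
polynomial time.
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{t:concave} and~\ref{t:hard}. If
\textsc{Fair-SAST} lies in $\Sigma^p_k$, then Toda's theorem~\cite{Toda} gives
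$\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\Sigma^p_k}$.\qed
\end{proof}

\section{Conclusion}
Fair walk rules separate the power of the interpretation method from that of its
automation. Concave interpretations over the reals prove every SAST rule of this
class. A single multilinear interpretation does so for two counters, while no
template of real arithmetic does so for three, and with an unbounded number of
counters the problem is \#P-hard.

Our hard instances lie exponentially close to the border $p(A)=2$, and their
probabilities have polynomially many bits. The results therefore leave room for
efficient methods that assume a margin from the border, and they do not settle
the case of unary weights. We also leave open whether \textsc{Fair-SAST} is
decidable, even for three counters.

\begin{thebibliography}{99}
\bibitem{ADY} Avanzini, M., Dal Lago, U., Yamada, A.: On probabilistic term
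rewriting. In: FLOPS (2018). arXiv:1802.09774
\bibitem{BS} Ba\~nuelos, R., Smits, R.G.: Brownian motion in cones. Probab.
Theory Related Fields 108, 299--319 (1997)
\bibitem{BPRT} Bogosel, B., Perrollaz, V., Raschel, K., Trotignon, A.: 3D
positive lattice walks and spherical triangles. arXiv:1804.06245 (2018)
\bibitem{BG} Bournez, O., Garnier, F.: Proving positive almost-sure termination.
In: RTA (2005)
\bibitem{BKKNK} Br\'azdil, T., Kiefer, S., Ku\v cera, A., Novotn\'y, P., Katoen,
J.-P.: Zero-reachability in probabilistic multi-counter automata. In: CSL-LICS
(2014). arXiv:1401.6840
\bibitem{BW} Brightwell, G., Winkler, P.: Counting linear extensions. Order 8,
225--242 (1991)
\bibitem{CFG} Chatterjee, K., Fu, H., Goharshady, A.K.: Termination analysis of
probabilistic programs through Positivstellensatz's. In: CAV (2016)
\bibitem{DS} Dahne, J., Salvy, B.: Computation of tight enclosures for Laplacian
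eigenvalues. arXiv:2003.08095 (2020)
\bibitem{DeB} DeBlassie, R.D.: Exit times from cones in $\R^n$ of Brownian
motion. Probab. Theory Related Fields 74, 1--29 (1987)
\bibitem{DW15} Denisov, D., Wachtel, V.: Random walks in cones. Ann. Probab.
43(3), 992--1044 (2015)
\bibitem{DW19} Denisov, D., Wachtel, V.: Alternative constructions of a harmonic
function for a random walk in a cone. Electron. J. Probab. 24 (2019). Numbering
as in arXiv:1805.01437
\bibitem{Gam} Gamarnik, D.: On deciding stability of constrained homogeneous
random walks and queueing systems. Math. Oper. Res. 27(2), 272--293 (2002)
\bibitem{GGH} Giesl, J., Giesl, P., Hark, M.: Computing expected runtimes for
constant probability programs. In: CADE (2019). arXiv:1905.09544
\bibitem{HJR} Hillairet, L., Jenne, H., Raschel, K.: Lattice walks confined to an
octant in dimension 3: (non-)rationality of the second critical exponent.
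arXiv:2112.03567 (2021)
\bibitem{KK} Kaminski, B.L., Katoen, J.-P.: On the hardness of almost-sure
termination. In: MFCS (2015). arXiv:1506.01930
\bibitem{KG} Kassing, J.-C., Giesl, J.: From innermost to full probabilistic term
rewriting: almost-sure termination, complexity, and modularity. arXiv:2409.17714
(2024)
\bibitem{KNSG} Kassing, J.-C., Nagel, H., Schlecht, A., Giesl, J.: Disproving
(positive) almost-sure termination of probabilistic term rewriting via random
walks. arXiv:2602.16522 (2026)
\bibitem{Kato} Kato, T.: On the upper and lower bounds of eigenvalues. J. Phys.
Soc. Japan 4, 334--339 (1949)
\bibitem{KHP} Klein Haneveld, L.A., Pittenger, A.O.: Escape time for a random
walk from an orthant. Stochastic Process. Appl. 35, 1--9 (1990)
\bibitem{MNP} Maz'ya, V., Nazarov, S., Plamenevskij, B.: Asymptotic Theory of
Elliptic Boundary Value Problems in Singularly Perturbed Domains. Birkh\"auser
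(2000)
\bibitem{RY} Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd
edn. Springer (1999)
\bibitem{Toda} Toda, S.: PP is as hard as the polynomial-time hierarchy. SIAM J.
Comput. 20(5), 865--877 (1991)
\bibitem{Var} Varopoulos, N.Th.: Potential theory in conical domains. Math. Proc.
Cambridge Philos. Soc. 125, 335--384 (1999)
\end{thebibliography}

\end{document}
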